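# No Regular Forward Process Beats Gaussian Diffusion: A $\sqrt d$ Lower Bound for General Localization Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising generative models can be built on many forward processes, including anisotropic noise, blurring, masking and discrete or heavy-tailed corruption. With isotropic Gaussian noise, $\tilde O(\sqrt d)$ steps suffice to sample any distribution on $[-1,1]^d$ up to a small smoothing. We ask whether another forward process can do better. Existing lower bounds do not decide this, because each treats one particular process. We prove that $\tilde\Omega(\sqrt{d/L})$ sequential steps are needed for every collection of processes whose posterior covariances *under truncated Gaussian priors* are at most $L$. All coordinatewise corruptions, all linear observations with log-concave noise, and Eldan's localization with any control matrix have $L=1$. The bound holds with $L^2$-accurate denoisers, even if the sampler switches adaptively among exponentially many processes and makes polynomially many evaluations per step. Isotropic Gaussian diffusion is therefore minimax optimal among these processes, up to logarithmic factors. The proof hides the cliques of a random graph in a superposition code.

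## 1 Introduction

A denoising generative model corrupts data, learns to predict the data from the corrupted version, and samples by calling the predictor repeatedly (Ho et al., 2020; Song et al., 2021). The corruption is a design choice. Alternatives to isotropic Gaussian noise include masking and discrete transitions (Austin et al., 2021), momentum variables (Dockhorn et al., 2022), blurring (Rissanen et al., 2023), reflected noise (Lou & Ermon, 2023) and general Markov processes (Benton et al., 2024b).

For isotropic noise, the number of calls is now understood. Benton et al. (2024a) used stochastic localization to show that $\tilde O(d)$ calls suffice without smoothness assumptions. Chen et al. (2026) reduced this to $\tilde O(\sqrt d)$, matching a lower bound of Xun & Price (2026). From the localization viewpoint, however, isotropic noise is only one way to reveal a sample gradually, and other observation processes also give samplers (Montanari, 2023). Could a better observation process, perhaps chosen adaptively, need far fewer steps?

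We show that in the worst case it cannot, for a class that contains the standard choices. The class is defined by one covariance bound, which is checked on Gaussian priors and does not involve the data. Our lower bound covers any combination of processes in the class. It also allows parallel evaluation and arbitrary bounded prediction targets. Some restriction on the process is necessary, since an unrestricted one permits sampling with a single evaluation (Appendix D).

The main estimate is Lemma 4. It shows that a regular observation of a sum of Gaussian vectors creates very little dependence between the summands. As a result, the summands become identifiable a few at a time, whichever process is used.

### 1.1 Denoising Models

The data distribution $p_{\rm data}$ lives on $\mathcal X=[-1,1]^d$. A *channel* $\mathcal C$ is a Markov kernel from $\mathcal X$ to a standard Borel space $\mathcal Y$. A forward process gives one channel for each time, namely the law of its state $Y$ given the initial point $\xi$.

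A *task* is a pair $(\mathcal C,h)$, where $h$ is a measurable map from $\mathcal X\times\mathcal Y$ to the unit ball of a Euclidean space. A *denoiser* for the task is a function $\hat h(y)$ that estimates
$$\bar h(y)=\mathbb E[h(\xi,Y)\mid Y=y],\qquad \xi\sim p_{\rm data},\quad Y\sim\mathcal C(\xi).$$
For Gaussian noise, $h=\xi/\sqrt d$ gives the score by Tweedie's formula, and adding $h=\xi\xi^T/d$ gives its Jacobian. Normalized one-hot encodings of quantized coordinates give the conditional marginals used by discrete diffusions and autoregressive models.

A *library* $\mathfrak F$ is a set of tasks. An *$(R,N)$-sampler* is a randomized algorithm that makes at most $N$ queries in at most $R$ rounds and then outputs $\hat\xi\in\mathbb R^d$. A query names a task in $\mathfrak F$ and a point $y$, and receives $\hat h(y)$. The queries of a round may depend on all answers from earlier rounds. The sampler has unlimited computation and no other access to $p_{\rm data}$.

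### 1.2 Stochastic Localization

A localization scheme tracks the posterior law of $\xi$ as observations accumulate (Eldan, 2013; Chen & Eldan, 2022). For isotropic observations the posterior covariance satisfies $\frac{\mathrm d}{\mathrm ds}\mathbb E[\mathbf A_s]=-\mathbb E[\mathbf A_s^2]$. Benton et al. (2024a) use this identity to control the squared Frobenius norm of the Hessian of the log-density. The same norm, taken for the log-likelihood of a channel, governs our lower bound.

Let $\gamma$ be the standard Gaussian conditioned on $\mathcal X$. For a probability measure $\nu$ on $\mathcal X$ and $x\in\mathbb R^d$, define the tilt $\mathcal T_x\nu(\mathrm d\xi)\propto e^{x\cdot\xi}\nu(\mathrm d\xi)$. Thus $\mathcal T_x\gamma$ is $\mathcal N(x,I_d)$ conditioned on $\mathcal X$. Given a channel with input $\xi\sim\gamma$, let $\lambda$ be the law of $Y$ and let $\gamma_y$ be the law of $\xi$ given $Y=y$.

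**Definition 1.** For $L\ge1$, a channel is *$L$-regular* if $(\gamma_y)$ has a version with $\operatorname{Cov}(\mathcal T_x\gamma_y)\preceq LI_d$ for all $x$ and $y$.

This is the semi-log-concavity condition of Eldan & Shamir (2022), imposed on the posteriors $\gamma_y$.

**Proposition 1.** *A channel is $b$-regular if every $\gamma_y$ is a product measure over blocks of at most $b$ coordinates. It is $1$-regular if every $\gamma_y$ has a density proportional to $e^{-\|\xi\|^2/2-V_y(\xi)}$ on an affine subspace, with $V_y$ convex and possibly infinite.*

*Proof.* Tilting preserves both forms. In the first case the covariance is block diagonal, and each block has trace at most $b$. The second case is the Brascamp–Lieb inequality. ∎

Hence every channel is $d$-regular, and the following are $1$-regular.

- Any channel acting independently on the coordinates, such as masking, quantization, discrete transitions, reflected diffusion, or Poisson or heavy-tailed noise.
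- $Y=B\xi+Z$, for any matrix $B$ and independent log-concave $Z$, possibly degenerate. This includes all linear SDEs with additive noise, blurring and noiseless projections.
- Any channel whose likelihood is log-concave in $\xi$. This includes Eldan's scheme with adaptive control matrices and adaptive sequences of halfspace cuts.

### 1.3 Related Work

**Complexity of denoising samplers.** Table 1 lists the closest results. The bound of Xun & Price (2026) comes from a search over noise levels, which can be done in parallel. Anari et al. (2025) give parallel samplers with $\tilde O(\sqrt d)$ rounds for isotropic noise and for masking. Following Karp et al. (1988), lower bounds of $\tilde\Omega(d^{1/3})$ rounds were proved for masking by Anari et al. (2024) and for isotropic noise by Kou & Wang (2026). Chen & Wang (2026) compare three corruption processes on random empirical measures and find polynomial separations in their query complexities.

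| Corruption | Queries per round | Rounds | Reference |
|---|---|---|---|
| Isotropic Gaussian | $1$ | $\tilde O(d)$ | Benton et al. (2024a) |
| Isotropic Gaussian | $1$ | $\tilde O(\sqrt d)$ | Chen et al. (2026) |
| Isotropic Gaussian | $1$ | $\tilde\Omega(\sqrt d)$ | Xun & Price (2026) |
| Isotropic Gaussian | $\mathrm{poly}(d)$ | $\tilde\Omega(d^{1/3})$ | Kou & Wang (2026) |
| Masking | $\mathrm{poly}(d)$ | $\tilde\Omega(d^{1/3})$ | Anari et al. (2024) |
| Any library of $L$-regular channels | $\mathrm{poly}(d)$ | $\tilde\Omega(\sqrt{d/L})$ | Theorem 1 |

*Table 1: Rounds needed for constant total variation error. The masking result concerns exact marginals of discrete data. The other rows allow inverse-polynomial $L^2$ error.*

A hard instance for one process need not be hard for another. The target of Kou & Wang (2026), for example, is a product over known blocks. A sampler that can erase all blocks but one can treat the blocks separately and simultaneously.

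**Origins of the techniques.** Our instance is a superposition code with a successive decoder, as in Joseph & Barron (2014). Random codebooks are used for sampling lower bounds by Xun & Price (2026), and mixtures of codebook sizes by Chen et al. (2026). Finding cliques in few adaptive rounds was studied by Feige et al. (2020). Our variance calculation is a soft-covering argument (Han & Verdú, 1993), applied after passing to a spread link as in Alweiss et al. (2021). Lemma 7 uses the moment method of Janson et al. (2004).

## 2 Main Results

We use the usual mean-square notion of accuracy.

**Assumption 1.** *For every task in $\mathfrak F$, the denoiser satisfies $\mathbb E\|\hat h(Y)-\bar h(Y)\|^2\le\varepsilon^2$, where $\xi\sim p_{\rm data}$ and $Y\sim\mathcal C(\xi)$.*

**Assumption 2.** *The library $\mathfrak F$ has at most $e^N$ tasks, and all their channels are $L$-regular.*

With $N=\mathrm{poly}(d)$, the library can contain every $L$-regular task described by a program of a given polynomial length. In particular, it can contain all masks and all noise covariance matrices with polynomially many bits of precision.

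**Theorem 1.** *There is a universal constant $\alpha>0$ with the following property. Let $L\ge1$, $N\ge2$, $0<\varepsilon\le1/2$ and $\ell=\log(d/\varepsilon)$. Suppose that Assumption 2 holds and that*
$$1\le R\le\frac{\alpha\sqrt{d/L}}{\ell\sqrt{\ell^2+\log N}}.\tag{1}$$
*Then for every $(R,N)$-sampler there are a distribution $p_{\rm data}$ on $\mathcal X$, denoisers satisfying Assumption 1, and a set $\mathcal S\subset\mathcal X$ such that*
$$p_{\rm data}(\mathcal S)\ge0.99,\qquad \mathbb P\Big(\operatorname{dist}(\hat\xi,\mathcal S)\le\alpha\sqrt{d/L}\Big)\le0.01.$$

The output law is therefore at total variation distance at least $0.98$ from $p_{\rm data}$, and at Wasserstein-1 distance at least $0.98\,\alpha\sqrt{d/L}$. For constant $L$, this is a constant fraction of the diameter of $\mathcal X$. Early stopping does not help. For $\delta\le\alpha^2/(100L)$, Markov's inequality shows that the total variation distance to $p_{\rm data}*\mathcal N(0,\delta I_d)$ is at least $0.97$.

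The hard distribution is a finite mixture of unit-covariance Gaussians conditioned on the cube. It is drawn from an ensemble that does not depend on the sampler.

Together with the sampler of Chen et al. (2026), the theorem determines the best worst-case number of steps over all regular forward processes.

**Corollary 1.** *Fix $L\ge1$, $a>0$ and $A\ge a+4$, and let $\delta=d^{-a}$, $\varepsilon=d^{-A}$ and $N=\lceil d^A\rceil$. Let $R^\star(d)$ be the least $R$ for which some library satisfying Assumption 2 and some $(R,N)$-sampler approximate $p_{\rm data}*\mathcal N(0,\delta I_d)$ within $0.1$ in total variation, for every $p_{\rm data}$ on $\mathcal X$ and all denoisers satisfying Assumption 1. Then, as $d\to\infty$,*
$$R^\star(d)=\Omega\big(\sqrt d/\log^2d\big)\qquad\text{and}\qquad R^\star(d)=O\big(\sqrt d\,\log^6d\big).$$
*The upper bound is attained by isotropic Gaussian noise with one evaluation per round.*

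The proof is in Appendix B.

## 3 Proof of Theorem 1

After constructing a random instance, we argue in three steps.

**Step 1:** Each query is assigned a short list of cliques in a random graph. If the answers depend on the instance only through these lists, the largest clique known to the sampler grows by $O(\ell)$ vertices per round (Lemma 2).

**Step 2:** For every regular channel, the lists determine an accurate denoiser (Lemma 3). This is the main step, and the only one that uses regularity.

**Step 3:** Mixing independent copies gives accuracy for the whole library at once. A point near a typical sample identifies a large clique, so Step 1 gives the lower bound.

### 3.1 Constructing the Instance

**Parameters.** Let $\gamma^{(1)}$ be a one-dimensional marginal of $\gamma$, and let $\kappa=\frac18\min_{|t|\le1}\operatorname{Var}(\mathcal T_t\gamma^{(1)})\in(0,1)$. Set
$$m=\lceil10\ell\rceil,\qquad M=\lceil e^{3m^2}\rceil,\qquad n=\lceil Ne^m\rceil,\qquad \beta=10(m^2+\log N),$$
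$$\eta=\sqrt{\beta/(Ld)},\qquad D=\lfloor\kappa^2\eta d/8\rfloor,\qquad K=\lfloor10^{-6}\kappa^2D/\beta\rfloor.$$
We write $\lesssim$ for inequality up to a universal constant. If $\alpha$ is small enough, (1) forces $d$ to be as large as we wish, and gives $\eta\le1/10$ and
$$K\ge16mR,\quad \beta K\le10^{-6}D,\quad 1\lesssim\eta KL\le10^{-6},\quad 18\eta Kd\le D^2,\quad D\le d\le e^{m/10}.\tag{2}$$
All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in the other parameters.

**The graph.** There are $K$ parts. For each $r=1,\dots,D$, each part has $2^{D+r}$ *main* vertices of weight $w(v)=2^{-D-r}/(2D)$. Each part also has $2^{10d}$ *dust* vertices of weight $2^{-10d}/2$. A part thus has total weight one, half of it on dust.

Vertices in different parts are joined independently with probability $e^{-\beta}$. Each vertex independently receives a *codeword* $c_v\sim\mathcal N(0,\eta I_d)$. We call the graph with its codewords a *copy*.

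A *word* $u$ is a set of vertices from distinct parts. Its *support* is the set of those parts, and it is *full* if $|u|=K$. Put
$$x(u)=\sum_{v\in u}c_v,\qquad a(u)=e^{\beta\binom{|u|}2}\prod_{v\in u}w(v).$$
A copy defines the measure $\nu=\sum_{\mathbf v}a(\mathbf v)\,\mathcal T_{x(\mathbf v)}\gamma$, summed over full cliques $\mathbf v$. Its mass $|\nu|$ has expectation one. We take $n$ independent copies and set
$$p_{\rm data}=\sum_{l=1}^n\nu_l\Big/\sum_{l=1}^n|\nu_l|.\tag{3}$$

**Likelihoods.** Fix a channel and a point $y$, both suppressed from the notation. For $0\le k\le K$, define
$$g(x)=\log\frac{\int e^{x\cdot\xi}\gamma_y(\mathrm d\xi)}{\int e^{x\cdot\xi}\gamma(\mathrm d\xi)},\qquad g_k(x)=\log\mathbb E_{z\sim\mathcal N(0,\eta(K-k)I_d)}\,e^{g(x+z)}.$$
If $\xi\sim\mathcal T_x\gamma$, then $Y$ has density $e^{g(x)}$ with respect to $\lambda$, and the posterior is $\mathcal T_x\gamma_y$. Regularity enters through the following lemma, proved in Appendix C.

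**Lemma 1.** *For all $x,y,k$, we have $\|\nabla g_k\|\le2\sqrt d$, $\|\nabla^2g_k\|_{\rm op}\le2L$ and $\|\nabla^2g_k\|_F^2\le8Ld$.*

The *score* of a word is $W(u)=a(u)e^{g_{|u|}(x(u))}$; below we refer to it only as $W$. Suppose that $u$ is a clique and $u'$ is a word with disjoint support. Averaging over the codewords of $u'$ and the edges touching $u'$ gives
$$\mathbb E\big[\mathbf 1\{u\cup u'\text{ is a clique}\}\,W(u\cup u')\big]=W(u)\prod_{v\in u'}w(v).\tag{4}$$

**Lists.** The *greedy decoder* starts from $u=\emptyset$. A main vertex $v\notin u$ is *eligible* if $u\cup\{v\}$ is a clique and $W(u\cup\{v\})\ge e^\beta W(u)$. The decoder repeatedly adds the eligible vertex that maximizes $W(u\cup\{v\})$, and stops when none is eligible.

Consider the cliques obtained from its output by adding at most $m$ vertices. The *list* $\mathcal L(y)$ consists of the $M$ such cliques with largest $W$, or all of them if there are fewer. All ties are broken by fixed orders.

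We call a family of denoisers *local* if each answer is a fixed function of the query, its lists in the $n$ copies, and the codewords of the listed vertices.

### 3.2 Bounding the Progress per Round

A vertex is *known* once it has appeared in a list. We may assume that $\hat\xi\in\mathcal X$, since projecting onto $\mathcal X$ does not increase the distance to a subset of $\mathcal X$.

**Lemma 2 (Bound on progress).** *Run an $(R,N)$-sampler with local denoisers. With probability $1-o(1)$, no copy has a clique of more than $mR$ main vertices $v$ that all satisfy $c_v\cdot\hat\xi\ge\kappa\eta d$.*

*Proof.* Fix the sampler's randomness and all copies but one. Deleting a vertex or an edge only removes cliques from the maximizations above, so a maximizer that survives is still selected. In particular, deleting a vertex that is unknown after round $r$ changes neither the first $r$ rounds nor the queries of round $r+1$. We exclude three events.

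*(a) The greedy decoder adds a vertex that was unknown before the current round.* Suppose that it adds such a vertex $v$ at step $k$ of query $q$. In the run with $v$ deleted, query $q$ and the clique $u$ held just before step $k$ are the same. That run is independent of the codeword and edges of $v$. By (4) and Markov's inequality, $v$ is eligible for this $u$ with probability at most $w(v)e^{-\beta}$. Summing over $q$, $k$ and $v$ bounds the probability of (a) by $NK^2e^{-\beta}$.

*(b) After some round, a clique of known vertices is not contained in any clique listed so far.* Order the listed cliques by query, and within a query by rank. Let $v$ be a vertex of the offending clique whose first appearance is latest, and let $u$ be the listed clique where it first appears. Some other vertex $v'$ of the offending clique lies outside $u$, and so appeared earlier.

No listed clique up to and including $u$ contains both $v$ and $v'$. All these cliques are therefore still listed if the edge $vv'$ is deleted, and both vertices still become known. The run with this edge deleted is independent of whether the edge was present. So (b) has probability at most
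$$\frac{e^{-\beta}}{1-e^{-\beta}}\sum_{\{v,v'\}}\mathbb P(vv'\text{ is absent, and }v,v'\text{ become known})\le2e^{-\beta}(NMK)^2.$$

*(c) A main vertex that never becomes known satisfies $c_v\cdot\hat\xi\ge\kappa\eta d$.* Deleting $v$ then leaves the output unchanged. The output of the run with $v$ deleted is independent of $c_v$ and has norm at most $\sqrt d$. So (c) has probability at most $K2^{2D+1}e^{-\kappa^2\eta d/2}\le e^{-2D}$.

Each bound is $o(1/n)$, so with probability $1-o(1)$ none of these events occurs in any copy. Without (a), a clique listed in round $r$ consists of a previously known clique and at most $m$ more vertices. Without (b), induction shows that known cliques have size at most $mr$ after round $r$. The absence of (c) gives the claim. ∎

### 3.3 Bounding the Denoising Error

Fix one task and one copy. For a full word $\mathbf v$, let
$$H(\mathbf v)=\Big(1,\int h(\xi,y)\,\mathcal T_{x(\mathbf v)}\gamma_y(\mathrm d\xi)\Big),\qquad\text{and set}\qquad Z(y)=\sum_{\mathbf v\text{ full clique}}W(\mathbf v)H(\mathbf v).$$
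Write $Z=(Z^0,Z^1)$. Then $Z^0$ is the unnormalized density of $Y$ under $\nu$, and $Z^1/Z^0$ is the posterior expectation of $h$. Note that $\|H\|\le\sqrt2$.

**The planted model.** Draw a full word $\mathbf v=(v_1,\dots,v_K)$ with independent entries of law $w$. Draw the copy conditioned on $\mathbf v$ being a clique. Then draw $\xi\sim\mathcal T_{x(\mathbf v)}\gamma$ and $Y\sim\mathcal C(\xi)$. We write $\mathbf P$ and $\mathbf E$ for this model. For nonnegative $F$ depending on the copy, the word and $y$,
$$\mathbb E\int\sum_{\mathbf v\text{ full clique}}W(\mathbf v)F\,\mathrm d\lambda=\mathbf E[F].\tag{5}$$

Let $c_i=c_{v_i}$ and $c=(c_1,\dots,c_K)$. Under $\mathbf P$, the word $\mathbf v$ is independent of $(Y,c)$. For $S\subset[K]$, write $v_S$ for the subword with support $S$, and put
$$\mathcal F_S=\sigma(Y,v_S,c_S),\qquad G_S=g_{|S|}(x(v_S)),\qquad \Gamma_i(S)=\log\frac{W(v_{S\cup\{i\}})}{W(v_S)}.$$
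Given $\mathcal F_S$, and for $T$ disjoint from $S$, the pair $(v_T,c_T)$ has density $e^{G_{S\cup T}-G_S}$ with respect to its prior law. We use this formula to define conditional expectations at every $y$.

Let $S_0$ be the support of the output of the greedy decoder restricted to the vertices of $\mathbf v$. Let $S_1$ maximize $e^{m|S|}W(v_S)$ over $S\supset S_0$. We call $v_{S_1}$ the *core* of $\mathbf v$. By maximality,
$$W(v_{S_1\cup T})\le e^{-m|T|}\,W(v_{S_1})\quad\text{for all }T\text{ disjoint from }S_1.\tag{6}$$
The word $\mathbf v$ is *good* if the following hold.

- **(G1)** $\|c_i\|\le\sqrt d$ for all $i$.
- **(G2)** $\Gamma_i(S_0\cup U)\le\Gamma_i(S_0)+1000\beta|U|$ for all $U\subset[K]\setminus S_0$ and $i\notin S_0\cup U$.
- **(G3)** $|S_1\setminus S_0|\le m$.

The core and goodness depend only on $y$, $\mathbf v$ and the codewords of $\mathbf v$.

**The estimator.** Let $Z_u$ be the part of the sum $Z(y)$ contributed by good full cliques with core $u$. With $y$ fixed, define
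$$\bar Z_u=\mathbb E\big[Z_u\mid u\text{ is a clique},\ (c_v)_{v\in u}\big],\qquad \hat Z(y)=\sum_{u\in\mathcal L(y)}\bar Z_u.$$
Then $\hat Z$ depends on the copy only through the list and its codewords, and $\|\hat Z^1\|\le\hat Z^0$.

**Lemma 3 (Bound on denoising error).** *For every $L$-regular task, $\mathbb E\int\|Z-\hat Z\|\,\mathrm d\lambda\le e^{-m/3}$.*

The proof uses three lemmas, proved in Appendix C. The first concerns
$$I_S(U,i)=G_{S\cup U\cup\{i\}}-G_{S\cup U}-G_{S\cup\{i\}}+G_S=\Gamma_i(S\cup U)-\Gamma_i(S)-\beta|U|.$$
This measures how much knowing the codewords in $U$ helps to identify codeword $i$.

**Lemma 4.** *If $S$, $U$ and $\{i\}$ are disjoint, then $\mathbf E[e^{I_S(U,i)}\mid\mathcal F_S]\le e^{720\beta|U|}$.*

We must apply this at the random set $S_0$, and a union bound over its $2^K$ possible values is too costly. The next lemma shows that conditioning on $S_0$ changes the law of the remaining codewords only by a density of bounded $L^2$ norm. Let $\Phi_S=\mathbf P(S_0=S\mid Y,c,v_S)$.

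**Lemma 5.** *For disjoint $S,T\subset[K]$,*
$$\mathbf E[\Phi_S^2\mid\mathcal F_S]^{1/2}\le e^6\,\mathbf E[\Phi_S\mid\mathcal F_S],\qquad \mathbf P(S_0=S\mid Y,c,v_{S\cup T})\le2^{|T|}\Phi_S.$$

For $S\subset B$ with $j=|B\setminus S|$, let $\mathcal I_{S,B}\in\mathcal F_B$ be the event that, for every $i\in B\setminus S$, the vertex $v_i$ is main and $\beta-1000\beta j\le\Gamma_i(S)<\beta$.

**Lemma 6.** *The following statements hold.*

1. *(G1) and (G2) imply $\mathcal I_{S_0,S_1}$.*
2. *$\mathbf P(\mathcal I_{S,B}\mid Y,c,v_S)\le q_j$, for numbers $q_j$ with $2^j\binom Kjq_j\le e^{-j}$.*
3. *$\mathbf P(\mathbf v\text{ is not good, or its core is not in }\mathcal L(Y))\lesssim e^{-m}$.*

*Proof of Lemma 3.* The difference $Z-\hat Z$ equals $\sum_{u\in\mathcal L(y)}(Z_u-\bar Z_u)$ plus the contribution of full cliques that are not good or whose core is not listed. By (5) and Lemma 6(3), the latter has expected $L^1(\lambda)$ norm $O(e^{-m})$. It remains to bound
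$$\mathcal E=\mathbb E\int\sum_{u\text{ clique}}\|Z_u-\bar Z_u\|\,\mathrm d\lambda.$$

Fix $y$ and a word $u$ with support $B$. Condition on $u$ being a clique and on its codewords. Write $Z_u=\sum_{\mathbf v\supset u}t_{\mathbf v}H(\mathbf v)$, where $t_{\mathbf v}=W(\mathbf v)$ if $\mathbf v$ is a good full clique with core $u$, and $t_{\mathbf v}=0$ otherwise.

Two summands with $\mathbf v\cap\mathbf v'=u$ are independent. Suppose instead that $\mathbf v\cap\mathbf v'=u\cup u'$, where $u'$ has nonempty support $T$ disjoint from $B$. The summands are then independent given the edges within $u\cup u'$ and the codewords of $u'$. Call this information $\mathcal D_{u'}$, and observe that
$$Q_{u'}:=\sum_{\mathbf v\supset u\cup u'}\mathbb E[t_{\mathbf v}\mid\mathcal D_{u'}]=\mathbf 1\{u\cup u'\text{ is a clique}\}\,W(u\cup u')\,\pi_{B,T}.$$
Here $\pi_{B,T}=\mathbf P(S_1=B,\ \mathbf v\text{ good}\mid\mathcal F_{B\cup T})$ is evaluated at $y$, $u\cup u'$ and its codewords.

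Each such pair contributes at most $2(\mathbb E[t_{\mathbf v}t_{\mathbf v'}]+\mathbb E[t_{\mathbf v}]\mathbb E[t_{\mathbf v'}])$ to the variance. So all pairs with intersection $u\cup u'$ together contribute at most $4\mathbb E[Q_{u'}^2]$. If $\pi_{B,T}>0$, then (6) gives $W(u\cup u')\le e^{-m|T|}W(u)$. Apply this to one factor of $W(u\cup u')$ in $Q_{u'}^2$. The other factor supplies the planted conditional density, so
$$\mathbb E\|Z_u-\bar Z_u\|^2\le4W(u)^2V_B,\qquad V_B:=\sum_{\emptyset\ne T\subset[K]\setminus B}e^{-m|T|}\,\mathbf E[\pi_{B,T}^2\mid\mathcal F_B].$$
Taking square roots, summing over $u$ and integrating over $y$ gives
$$\mathcal E\le2\sum_B\mathbf E\big[V_B^{1/2}\big].\tag{7}$$

If $S_1=B$, then $S_0$ equals the support $S(B)$ of the greedy output restricted to $v_B$. The set $S(B)$ is $\mathcal F_B$-measurable. On the event $S(B)=S$, Lemmas 5 and 6(1) give
$$\pi_{B,T}\le\mathbf 1_{\mathcal I_{S,B}}\,2^{|B\setminus S|+|T|}\,\mathbf E[\Phi_S\mid\mathcal F_{B\cup T}].$$
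Jensen's inequality and the bound $(1+4e^{-m})^K-1\le8Ke^{-m}$ now yield
$$V_B^{1/2}\le\sqrt{8Ke^{-m}}\sum_{S\subset B}\mathbf 1_{\mathcal I_{S,B}}\,2^{|B\setminus S|}\,\mathbf E[\Phi_S^2\mid\mathcal F_B]^{1/2}.$$
The last factor depends only on $(Y,v_S,c_B)$, so Lemma 6(2) lets us average the indicator first. By Jensen's inequality and Lemma 5, the expectation of the last factor is at most $e^6\mathbf P(S_0=S)$. Substituting into (7),
$$\mathcal E\lesssim\sqrt{Ke^{-m}}\sum_S\mathbf P(S_0=S)\sum_{j\ge0}2^j\binom Kjq_j\lesssim\sqrt{Ke^{-m}}\le e^{-9m/20}.$$
Since $m$ is large, the lemma follows. ∎

### 3.4 Completing the Proof

To treat all tasks at once, we use a moment bound proved in Appendix C.

**Lemma 7.** *Let $X=\sum_{u\text{ clique}}a(u)\Pi_u$, where $\Pi_u\in[0,1]$ is a function of the codewords of $u$. Then $\mathbb E[X^t]\le(\mathbb E[X]+2^{-D/2})^t$ for every integer $1\le t\le e^\beta$.*

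**Accuracy.** Apply Lemma 7 to $X=|\nu|$ with $t=2$. By Chebyshev's inequality, all $n$ copies have mass in $[1/2,3/2]$ with probability $1-o(1)$.

For a fixed task, apply it also to $X=\sum_{u\text{ clique}}\int\bar Z_u^0\,\mathrm d\lambda$. This has the required form because $\bar Z_u^0\le W(u)$ and $\int W(u)\,\mathrm d\lambda=a(u)$. Its mean is $\mathbf P(\mathbf v\text{ good})\le1$. Taking $t=\lfloor e^\beta\rfloor$ gives $\mathbb P(X>4)\le2^{-t}$. Since $ne^N2^{-t}=o(1)$, with probability $1-o(1)$ we have
$$\Delta_l:=\int\|Z_l-\hat Z_l\|\,\mathrm d\lambda\le\sqrt2\,(3/2+4)\le8$$
for every copy $l$ and every task.

For a fixed task, the variables $\min(\Delta_l,8)$ are independent, and Lemma 3 bounds their means by $e^{-m/3}$. By Hoeffding's inequality, their average exceeds $2e^{-m/3}$ with probability at most $\exp(-Ne^{m/3}/32)$. A union bound gives $n^{-1}\sum_l\Delta_l\le2e^{-m/3}$ for all tasks, with probability $1-o(1)$.

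Define $\hat h=\sum_l\hat Z_l^1/\sum_l\hat Z_l^0$, with value zero when the denominator vanishes. These denoisers are local and have norm at most one. By (3), $\bar h=\sum_lZ_l^1/\sum_lZ_l^0$, so
$$\Big(\sum_lZ_l^0\Big)\|\bar h-\hat h\|\le2\sum_l\|Z_l-\hat Z_l\|.$$
The density of $Y$ is $\sum_lZ_l^0/\sum_l|\nu_l|$, and $\|\bar h-\hat h\|\le2$. Therefore $\mathbb E\|\bar h(Y)-\hat h(Y)\|^2\le16e^{-m/3}\le\varepsilon^2$ for every task. This is Assumption 1.

**The set $\mathcal S$.** Let $\mathcal S$ consist of the points $\xi\in\mathcal X$ for which some copy has a clique of at least $K/4$ main vertices with two properties. Each of its vertices satisfies $c_v\cdot\xi\ge2\kappa\eta d$, and the matrix of its codewords has operator norm at most $2\sqrt{\eta d}$. This set is closed.

In the planted model, with probability $1-o(1)$, at least $K/4$ vertices of $\mathbf v$ are main and the $d\times K$ Gaussian matrix $(c_1,\dots,c_K)$ has norm at most $2\sqrt{\eta d}$. Moreover, $c_i\cdot\xi$ is a sum of $d$ independent terms, each with second moment at most $\eta$. By Gaussian integration by parts, each term has mean
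$$\eta\,\mathbb E_{t\sim\mathcal N(0,\eta K)}\operatorname{Var}(\mathcal T_t\gamma^{(1)})\ge4\kappa\eta.$$
By Chebyshev's inequality, some $i$ has $c_i\cdot\xi<2\kappa\eta d$ with probability at most $K/(4\kappa^2\eta d)\le1/\beta$. Thus $\mathbb E[\nu_l(\mathcal X\setminus\mathcal S)]=o(1)$. Markov's inequality gives $p_{\rm data}(\mathcal S)\ge0.99$ with probability $1-o(1)$.

**Conclusion.** Suppose that $\|\hat\xi-\xi\|^2\le\kappa^2\eta Kd/32$ for some $\xi\in\mathcal S$. Summing over the corresponding clique,
$$\sum_v\big(c_v\cdot(\hat\xi-\xi)\big)^2\le4\eta d\,\|\hat\xi-\xi\|^2\le\frac K8(\kappa\eta d)^2.$$
So at least $K/8>mR$ of its vertices satisfy $c_v\cdot\hat\xi\ge\kappa\eta d$. By Lemma 2, this has probability $o(1)$. By (2), $\kappa^2\eta Kd/32\ge\alpha^2d/L$ when $\alpha$ is small enough.

Finally, condition on Assumption 1 and on $p_{\rm data}(\mathcal S)\ge0.99$. These events have probability $1-o(1)$ and do not involve the sampler. The conditional probability that $\operatorname{dist}(\hat\xi,\mathcal S)\le\alpha\sqrt{d/L}$ is still $o(1)$, so it is at most $0.01$ for some instance. This proves Theorem 1. ∎

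## 4 Discussion

The exponent $1/2$ comes from a balance. Each of the $K$ codewords has log-weight spread over a range of order $\eta d$. Identifying one codeword makes each of the others easier to identify, by $\beta$ through the graph and by $O(\eta^2Ld)$ through the channel. Our argument keeps decoding gradual as long as $K(\beta+\eta^2Ld)\lesssim\eta d$. Optimizing $\eta$ gives $K$ of order $\sqrt{d/(L\beta)}$.

The theorem is a worst-case statement about access through denoisers. A different forward process can still help on structured data. The theorem also says nothing about samplers that are themselves trained on the data, as in distillation.

Two questions remain. First, the bound $\tilde\Omega(\sqrt{d/L})$ is sharp at $L=1$ by Corollary 1 and at $L=d$ by Appendix D, but we do not know whether it is sharp in between. Second, our denoisers may be inaccurate at observations that are rare under the data, as Assumption 1 allows. We have not proved the same lower bound for all regular channels with exact denoisers.

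## References

- R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- N. Anari, R. Gao and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.
- N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- J. Austin, D. Johnson, J. Ho, D. Tarlow and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024a.
- J. Benton, Y. Shi, V. De Bortoli, G. Deligiannidis and A. Doucet. From denoising diffusions to denoising Markov models. *JRSS B*, 2024b.
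- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 2000.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- T. Dockhorn, A. Vahdat and K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. *ICLR*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- R. Eldan and O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *Journal of Functional Analysis*, 2022.
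- U. Feige, D. Gamarnik, J. Neeman, M. Rácz and P. Tetali. Finding cliques using few probes. *Random Structures & Algorithms*, 2020.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- S. Janson, K. Oleszkiewicz and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 2004.
- A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory*, 2014.
- R. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *JCSS*, 1988.
- Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
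- A. Lou and S. Ermon. Reflected diffusion models. *ICML*, 2023.
- A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.
- S. Rissanen, M. Heinonen and A. Solin. Generative modelling with inverse heat dissipation. *ICLR*, 2023.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Inequalities for Strongly Log-Concave Measures

**Proposition 2.** *Let $\rho$ be a smooth density with $-\nabla^2\log\rho\succeq\sigma^{-2}I$. The following hold, with expectations under $\rho$ unless indicated.*

1. *$\operatorname{Var}(f)\le\sigma^2\mathbb E\|\nabla f\|^2$ and $\mathrm{KL}(\rho'\|\rho)\le\frac{\sigma^2}2\mathbb E_{\rho'}\|\nabla\log(\rho'/\rho)\|^2$.*
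2. *$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{2\sigma^2\|\nabla f\|^2}$ for smooth Lipschitz $f$. For any $\Lambda$-Lipschitz $f$, the left side is at most $e^{2\sigma^2\Lambda^2}$.*
3. *If $F$ is a smooth vector-valued map, $t\ge0$ and $10t\sigma^2\sup\|\nabla F\|_{\rm op}^2\le1$, then $\mathbb Ee^{t\|F-\mathbb EF\|^2}\le\exp(5t\sigma^2\sup\|\nabla F\|_F^2)$.*

*Proof.* Part 1 is the Bakry–Émery theorem (Bakry et al., 2014). By Caffarelli (2000), $\rho$ is the image of a standard Gaussian under a $\sigma$-Lipschitz map, so it suffices to treat Lipschitz functions of a standard Gaussian $z$. The Maurey–Pisier inequality (Pisier, 1986) states that, for convex $\Psi$ and an independent copy $z'$,
$$\mathbb E\,\Psi(F(z)-\mathbb EF)\le\mathbb E\,\Psi\big(\tfrac\pi2\nabla F(z)z'\big).$$
Part 2 follows by taking $\Psi=\exp$ and integrating over $z'$. For part 3, take $\Psi=e^{t\|\cdot\|^2}$. The integral over $z'$ is $\det(I-\frac{\pi^2t}2\nabla F^T\nabla F)^{-1/2}$, and $(1-s)^{-1/2}\le e^s$ for $0\le s\le1/2$. ∎

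## B Proof of Corollary 1

The lower bound follows from Theorem 1 and the remark on early stopping after it.

For the upper bound we use Theorem 1.1 of Chen et al. (2026), with trade-off parameter $d^{-1/2}$. It gives the following. Suppose that $\mathbb E\|\xi\|^2\le d$, let $s_t$ be the score of $p_{\rm data}*\mathcal N(0,tI_d)$, and suppose that $\sup_{t\ge\delta}t\,\mathbb E\|\hat s_t-s_t\|^2\le\varepsilon_{\rm sc}^2$. Then $2\sqrt d\,\Lambda^6$ queries give total variation error at most $\varepsilon'+d^{1/4}\varepsilon_{\rm sc}\Lambda^3$ from $p_{\rm data}*\mathcal N(0,\delta I_d)$, where $\Lambda=O(\log(d/(\delta\varepsilon')))$. Take $\varepsilon'=0.05$. It suffices to obtain $\varepsilon_{\rm sc}\le1/d$ from a finite library.

Use the tasks $Y=\xi+\sqrt t\,z$, $h=\xi/\sqrt d$, for $t$ in a geometric grid of ratio $1+\varepsilon/\sqrt d$ covering $[\delta,d^3]$. There are polynomially many. Project each denoiser onto the unit ball, and answer a query at level $t$ using the nearest grid level. This rounding changes the joint law of $(\xi,Y)$ by at most $\varepsilon$ in total variation. Since
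$$\mathbb E\|\bar h-\hat h\|=\sup_{\|e(\cdot)\|\le1}\mathbb E\big[e(Y)\cdot(h-\hat h(Y))\big],$$
the $L^1$ error at level $t$ is at most $5\varepsilon$, and the mean-square error is at most $10\varepsilon$. Tweedie's formula gives $t\,\mathbb E\|\hat s_t-s_t\|^2\le10\varepsilon d/\delta\le d^{-2}$ for large $d$. For $t>d^3$, the choice $\hat h=0$ gives the bound $d/t\le d^{-2}$. ∎

## C Omitted Proofs from Section 3

### Proof of Lemma 1

The gradient of $g$ is the difference of the means of $\mathcal T_x\gamma_y$ and $\mathcal T_x\gamma$, so its norm is at most $2\sqrt d$. The Hessian is the difference of their covariances. These are positive semidefinite, with operator norm at most $L$ and trace at most $d$. Hence $\|\nabla^2g\|_{\rm op}\le L$ and $\|\nabla^2g\|_F^2\le2Ld$.

For $k<K$, put $\tau=\eta(K-k)$ and $\rho(z)\propto e^{g(x+z)-\|z\|^2/(2\tau)}$. By (2), Proposition 2 applies with $\sigma^2=2\tau$. We have
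$$\nabla g_k=\mathbb E_\rho[\nabla g],\qquad \nabla^2g_k=\mathbb E_\rho[\nabla^2g]+\operatorname{Cov}_\rho(\nabla g),\qquad 0\preceq\operatorname{Cov}_\rho(\nabla g)\preceq2\tau\,\mathbb E_\rho[(\nabla^2g)^2].$$
Since $2\tau L\le1$, the covariance term at most doubles the bound on either norm. ∎

### Proof of Lemma 4

The case $U=\emptyset$ is trivial. Otherwise, condition on $\mathcal F_S$ and put $s_1=\eta|U|$ and $s_2=\eta$. Define $z_1=s_1^{-1/2}\sum_{j\in U}c_j$ and $z_2=s_2^{-1/2}c_i$. Their joint density is
$$\rho(z_1,z_2)\propto\exp\Big(\varphi(\sqrt{s_1}z_1+\sqrt{s_2}z_2)-\tfrac12\|z_1\|^2-\tfrac12\|z_2\|^2\Big),\qquad\varphi=g_{|S|+|U|+1}(x(v_S)+\cdot).$$
Relative to the standard Gaussian, $\rho$ has density $e^{G_{S\cup U\cup\{i\}}-G_S}$. Its marginals $\rho_1$ and $\rho_2$ have densities $e^{G_{S\cup U}-G_S}$ and $e^{G_{S\cup\{i\}}-G_S}$. Therefore $I=I_S(U,i)$ is the information density
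$$I=\log\frac{\rho(z_1,z_2)}{\rho_1(z_1)\rho_2(z_2)}.$$
By Lemma 1 and (2), Proposition 2 applies with $\sigma^2=2$ to $\rho$, its marginals and its conditionals. The function $I$ is smooth and Lipschitz.

Differentiation gives $\nabla_{z_2}I=F-\mathbb E_\rho[F\mid z_2]$, where $F=\sqrt{s_2}\,\nabla\varphi(\sqrt{s_1}z_1+\sqrt{s_2}z_2)$. By Lemma 1 and the identity $\eta^2Ld=\beta$,
$$\|\nabla_{z_1}F\|_{\rm op}^2\le4s_1s_2L^2\le4\cdot10^{-12},\qquad\|\nabla_{z_1}F\|_F^2\le8s_1s_2Ld=8\beta|U|.$$
Apply Proposition 2(3) conditionally on $z_2$, with $t=8$. This gives $\mathbb E_\rho e^{8\|\nabla_{z_2}I\|^2}\le e^{640\beta|U|}$. Exchanging the variables gives the same bound for $\nabla_{z_1}I$. By Proposition 2(2) and the Cauchy–Schwarz inequality,
$$\mathbb E_\rho e^{I-\mathbb E_\rho I}\le\mathbb E_\rho e^{4\|\nabla I\|^2}\le e^{640\beta|U|}.$$
Finally, Proposition 2(1) and Jensen's inequality give
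$$\mathbb E_\rho I=\mathbb E_{\rho_1}\mathrm{KL}\big(\rho(\cdot\mid z_1)\,\|\,\rho_2\big)\le\mathbb E_\rho\|\nabla_{z_2}I\|^2\le80\beta|U|.$$
Combining the last two bounds proves the lemma. ∎

### Proof of Lemma 5

Condition on $\mathcal F_S$. If the greedy decoder restricted to $v_S$ does not select all of $v_S$, then $S_0\ne S$ and both claims are trivial. Otherwise, let $\emptyset=S^0\subset\dots\subset S^k=S$ be its successive supports. For $l<k$, let $\tau_l\ge\beta$ be the increase in $\log W$ from $S^l$ to $S^{l+1}$. Set $\tau_k=\beta$, and define
$$\chi(z)=\max_{0\le l\le k}\big\{\beta l+g_{l+1}(x(v_{S^l})+z)-G_{S^l}-\tau_l\big\}.$$
This function is $2\sqrt d$-Lipschitz by Lemma 1.

We have $S_0=S$ exactly when every $v_j$ with $j\notin S$ is *passed over*, meaning that it wins none of these $k$ steps and is not eligible at the end. A dust vertex is always passed over. A main vertex is passed over if $-\log w(v_j)>\chi(c_j)$, and is not if $-\log w(v_j)<\chi(c_j)$.

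Given $(Y,c,v_S)$, these events are independent, with probabilities $f_j\ge1/2$. Thus $\Phi_S=\prod_{j\notin S}f_j$. Conditioning also on $v_T$ replaces $|T|$ factors by indicators, which proves the second claim.

On main vertices, $-\log w$ takes the values $\chi_0+r\log2$ for $r=1,\dots,D$, where $\chi_0=\log(2^{D+1}D)$. Each value has total weight $1/(2D)$. Hence $|f_j-f(c_j)|\le1/(2D)$, where
$$f(z)=1-\frac1{2D}\min\Big\{D,\ \max\Big\{0,\frac{\chi(z)-\chi_0}{\log2}\Big\}\Big\}\in[1/2,1].$$
Let $\psi=\sum_{j\notin S}\log f(c_j)$. Then $|\log\Phi_S-\psi|\le K/D\le1$, and $\psi$ is $(3\sqrt{Kd}/D)$-Lipschitz in $(c_j)_{j\notin S}$.

The conditional density of these codewords is proportional to
$$\exp\Big(g\Big(x(v_S)+\sum_{j\notin S}c_j\Big)-\frac1{2\eta}\sum_{j\notin S}\|c_j\|^2\Big).$$
Its negative log-Hessian is at least $(\eta^{-1}-2KL)I\succeq(2\eta)^{-1}I$. Since $18\eta Kd\le D^2$, Proposition 2(2) gives $\mathbf E[e^{2(\psi-\bar\psi)}\mid\mathcal F_S]\le e^8$, where $\bar\psi=\mathbf E[\psi\mid\mathcal F_S]$. Therefore $\mathbf E[\Phi_S^2\mid\mathcal F_S]\le e^{2\bar\psi+10}$. Jensen's inequality gives $\mathbf E[\Phi_S\mid\mathcal F_S]\ge e^{\bar\psi-1}$, and the first claim follows. ∎

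### Proof of Lemma 6

*Part 1.* Let $i\in S_1\setminus S_0$ and $j=|S_1\setminus S_0|$. Maximality of $S_1$ gives $\Gamma_i(S_1\setminus\{i\})\ge-m\ge-\beta$.

Lemma 1 and Jensen's inequality give $g_{k+1}(x+z)-g_k(x)\le2\sqrt d\,(\|z\|+\sqrt{\eta d})$. Under (G1), a dust vertex therefore has $\Gamma_i(S)\le-10d\log2+\beta K+4d<-\beta$ for every $S\not\ni i$. So $v_i$ is main. Since the decoder stopped at $S_0$, we have $\Gamma_i(S_0)<\beta$. By (G2),
$$\Gamma_i(S_0)\ge-\beta-1000\beta(j-1)\ge\beta-1000\beta j.$$

*Part 2.* For fixed $S$, the variable $\Gamma_i(S)$ is $\log w(v_i)$ plus a function of $(Y,c)$. Given $(Y,c,v_S)$, the vertices $v_i$ with $i\notin S$ are independent with law $w$. For $j\ge1$, the main vertices with log-weight in an interval of length $1000\beta j$ have total weight at most $1000\beta j/D$. We may thus take $q_0=1$ and $q_j=(1000\beta j/D)^j$. By (2),
$$2^j\binom Kjq_j\le(2000e\beta K/D)^j\le e^{-j}.$$

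*Part 3.* Since $\eta\le1/10$, (G1) fails with probability at most $Ke^{-d}\le e^{-m}$.

For fixed $S$, let $\mathcal B_S$ be the event that $I_S(U,i)>999\beta|U|$ for some $U$ and $i$. This event depends only on $(Y,c)$. Lemma 4 and Markov's inequality give
$$\mathbf P(\mathcal B_S\mid\mathcal F_S)\le\sum_{j\ge1}K^{j+1}e^{-\beta j}\le e^{-2m}.$$
By the conditional Cauchy–Schwarz inequality and Lemma 5, (G2) fails with probability
$$\sum_S\mathbf E[\Phi_S\mathbf 1_{\mathcal B_S}]\le e^{6-m}\sum_S\mathbf E[\Phi_S]=e^{6-m}.$$
By parts 1 and 2 and Lemma 5, the probability that (G1) and (G2) hold but (G3) fails is at most
$$\sum_S\ \sum_{B\supset S,\ |B\setminus S|>m}\mathbf E\big[\mathbf 1_{\mathcal I_{S,B}}2^{|B\setminus S|}\Phi_S\big]\le\sum_{j>m}e^{-j}\le e^{-m}.$$

It remains to place the core in the list. Condition on $(Y,\mathbf v,c)$, with $\mathbf v$ good. The other codewords, and all edges touching vertices outside $\mathbf v$, have their original laws, so (4) applies to them.

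The unrestricted decoder outputs $v_{S_0}$ unless a vertex outside $\mathbf v$ is eligible at some stage of the restricted decoder. By (4) and Markov's inequality, this has probability at most $K(K+1)e^{-\beta}\le e^{-m}$.

Now consider the cliques that extend $v_{S_0}$ by at most $m$ vertices. Each has the form $v_S\cup u'$, with $S\supset S_0$ and $u'$ disjoint from $\mathbf v$. There are at most $(2K+1)^m\le e^{m^2}$ choices of $S$ and of the support of $u'$. For each choice, (4) bounds the expected sum of $W$ over such cliques by $W(v_S)$. Maximality of $S_1$ and (G3) give $W(v_S)\le e^{m^2}W(v_{S_1})$.

So the expected number of these cliques with $W\ge W(v_{S_1})$ is at most $e^{2m^2}$. This number exceeds $M$ with probability at most $e^{-m^2}$. Outside these two events, the core is listed. ∎

### Proof of Lemma 7

Expand $X^{t-1}$ as a sum over $(t-1)$-tuples of words. Condition on the words of one tuple being cliques, and on their codewords. Let $\mathcal A$ be the set of their vertices. It meets each part in at most $t$ vertices, each of weight at most $2^{-D}$.

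The terms of $X$ indexed by words disjoint from $\mathcal A$ keep their expectations. A word $u$ with $j\ge1$ vertices in $\mathcal A$ has at most $\binom j2\le Kj$ conditioned edges. Its term therefore has conditional expectation at most $e^{\beta Kj}\prod_{v\in u}w(v)$. Summing over all such words gives at most
$$2^K\Big[\big(1+t2^{-D}e^{\beta K}\big)^K-1\Big]\le2^{-D/2},$$
by (2) and $t\le e^\beta$. Hence $\mathbb E[X^t]\le(\mathbb E[X]+2^{-D/2})\,\mathbb E[X^{t-1}]$, and induction finishes the proof. ∎

## D Some Regularity Is Necessary

The familiar exponential race (see, e.g., Li & El Gamal, 2018) shows that one evaluation suffices with an unrestricted channel.

Partition $\mathcal X$ into $J$ cells of diameter at most $\delta$, with $\log J=O(d\log(d/\delta))$. Let $\mu_j$ be the mass of cell $j$ under $p_{\rm data}$, and let $h(\xi)$ be the indicator vector of the cell containing $\xi$. Fix $\theta\in(0,1)$ and put $y_0=\theta/J$.

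The channel outputs $J$ independent variables. All are standard exponential except the one indexed by the cell of $\xi$. That one has density $e^{-s}/(C\max\{s,y_0\})$, where the normalizer satisfies $C\le2+\log(1/y_0)$. Relative to independent standard exponentials, the density of $Y$ and the posterior are given by
$$Z(y)=\sum_j\frac{\mu_j}{C\max\{y_j,y_0\}},\qquad Z(y)\,\bar h_j(y)=\frac{\mu_j}{C\max\{y_j,y_0\}}.$$

The sampler draws independent standard exponentials $y_1,\dots,y_J$ and returns the cell maximizing $\hat h_j(y)$. Let $T_1<T_2$ be the two smallest values of $y_j/\mu_j$. The index attaining $T_1$ has law $\mu$. Each of the following fails with probability at most $\theta$:
$$\min_jy_j\ge y_0,\qquad T_1\le1/\theta,\qquad T_2-T_1\ge\theta,\qquad Z\|\hat h-\bar h\|\le\varepsilon/\theta.$$
The last of these uses Assumption 1 and Markov's inequality.

When all four hold, the two largest entries of $Z\bar h$ differ by $(1/T_1-1/T_2)/C\ge\theta^3/(2C)$. If $\varepsilon<\theta^4/(4C)$, the sampler then returns the index attaining $T_1$. One evaluation at inverse-polynomial accuracy therefore samples the cell of $\xi$ within $4\theta$ in total variation. Every channel is $d$-regular, so the dependence on $L$ in Theorem 1 cannot be removed.
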